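\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ETx}{\mathcal{E}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\Ton}{T_{\mathrm{online}}}
\newcommand{\Ex}{\mathbb{E}}

\title{Transmitter-Receiver Energy Harvesting: Optimal Offline Strategies with Finite Batteries and Two-Competitive Online Strategies without a Central Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter and a receiver, both running on harvested energy, must deliver a fixed number of bits as early as possible. The known optimal offline and two-competitive online strategies assume unlimited batteries and a controller that sees the arrivals at both nodes. Offline, we allow finite batteries at both nodes, and find an optimal policy for $n$ arrival epochs with $O(n\log n)$ operations and one scalar equation. Online, with unlimited batteries, we keep the optimal ratio of two without the controller and without extra energy. The nodes share a clock and exchange only a logarithmic number of free, instantaneous pulses that carry no data. For strictly concave rate functions, the worst-case number of pulses is within five of the number of signals that any deterministic two-competitive protocol needs.
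\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, finite battery, distributed online algorithm, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}
Minimizing the time to send a message with harvested energy is well understood when only the transmitter harvests. Optimal offline policies are known for unlimited \cite{YU} and finite \cite{TY} batteries. Online, the ratio $2$ is achievable \cite{Vaze} and cannot be improved \cite{ZZN}, and there are extensions to data arrivals \cite{RMA} and to centrally controlled networks \cite{VP}.

Nagda, Satpathi and Vaze \cite{NSV} let the receiver harvest too. They solved the offline problem for a single arrival at the receiver, and gave a $2$-competitive online algorithm for arbitrary arrivals. The full version \cite{SNV} extends the offline solution to many receiver arrivals and proves that the ratio $2$ is optimal.

Two assumptions remain in these results. The first is that the batteries are unlimited. For finite batteries, \cite{SNV} argues that the worst-case online ratio is unbounded, and leaves the offline problem unsolved. The second is that a controller observes both nodes and decides for both; how the nodes could coordinate is set aside in \cite{NSV,SNV}. Uncoordinated links are studied in \cite{SMV}, but for throughput under stochastic arrivals. We remove the first assumption from the offline theorem and the second from the online theorem.

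To see the difficulty online, note that the algorithm of \cite{NSV} starts as soon as the two batteries together suffice for the message. Neither node can detect this alone, and starting too early can make delivery impossible. Reporting every arrival may take arbitrarily many messages. Polling at geometrically spaced times adds a delay that pushes the ratio above $2$. Our receiver instead tracks how long even the offline policy would have been forced to idle, and signals when that time doubles. Its silence then certifies to the transmitter that energy is arriving.

Our contributions are as follows.
\begin{itemize}
\item Offline, for arbitrary arrivals and battery sizes at both nodes, one policy maximizes the bits sent by a given deadline for all admissible rate functions at once (Theorem~\ref{th:structure}). A policy with minimum finish time is found with $O(n\log n)$ operations and one monotone scalar equation (Theorem~\ref{th:off}).
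\item Online, with unlimited batteries, we give a $2$-competitive protocol in which each node sees only its own arrivals (Theorem~\ref{th:on}). It uses a common clock and at most $\log_2^+(\Toff/\ell)+4$ free, instantaneous pulses, however many arrivals occur. Here $\Toff$ is the offline finish time, and $\ell$ is the length of the first outage of a receiver that stays \emph{on} whenever it can.
\item For strictly concave rate functions and every ratio $c\ge2$, we determine the worst-case number of signals needed by deterministic protocols to within five, even if signals may carry arbitrary data in both directions (Theorem~\ref{th:lower}). Randomization reduces the number by a constant factor, and by no more.
\end{itemize}

Several tools are borrowed. The simultaneous optimality in Theorem~\ref{th:structure} is a network analogue of the least favourable pairs of Huber and Strassen \cite{HS}. Nested minimum cuts are a standard device in parametric flows \cite{GGT}. Doubling with a random offset is classical \cite{CK}, and detecting a threshold crossing with few messages is the subject of distributed monitoring \cite{CMY}.

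\section{System Model}
At epochs $0\le\tau_1<\tau_2<\cdots$, finitely many in any bounded interval, the transmitter receives energy $\ETx_i\ge0$ and the receiver receives enough energy to stay \emph{on} for time $\Gamma_i\ge0$. The totals received in $[0,t]$ are $\ETx(t)$ and $\Gamma(t)$. The batteries start empty and have capacities $C_t,C_r\in(0,\infty]$, the latter measured in time. Any overflow is lost.

With transmit power $p$ and the receiver \emph{on}, bits are delivered at rate $g(p)$. We call $g$ admissible if it is continuous, increasing, concave and unbounded, with $g(0)=0$ and $g(p)/p\to0$ as $p\to\infty$. This is assumed throughout. An example is $\log(1+p)$. The convexity of $g(p)/p$ required in \cite{NSV,SNV} is not needed.

A policy consists of a piecewise constant power profile and an ON-OFF schedule that never overdraw either battery. The problem is to minimize the time by which $B_0$ bits are delivered. The minimum, with all arrivals known in advance, is $\Toff$.

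\section{Structure of the Optimal Offline Policy}
Let there be $n$ epochs. We replace an infinite capacity by the total harvest of that node, and truncate arrivals so that $\ETx_i\le C_t$ and $\Gamma_i\le C_r$. Fix a deadline $T$. The epochs before $T$ cut $[\tau_1,T]$ into slots, where slot $i$ starts at $\tau_i$ and has length $\ell_i$.

Form a ladder network with a source $\mathsf s$, a sink $\mathsf t$, and nodes $u_i,v_i$ for each slot. Its arcs and their capacities are
\[
\begin{array}{lll}
\text{energy arcs:}&\mathsf s\to u_i,&\ETx_i,\\
&u_i\to u_{i+1},&C_t-\ETx_{i+1},\\[2pt]
\text{time arcs:}&u_i\to v_i,&\ell_i,\\
&v_i\to\mathsf t,&\Gamma_i,\\
&v_{i+1}\to v_i,&C_r-\Gamma_{i+1}.
\end{array}
\]
A \emph{plan} gives each arc a value between zero and its capacity, such that flow is conserved at each $v_i$ and the net inflow $e_i$ into $u_i$ along energy arcs is nonnegative. Let $o_i$ be the value on $u_i\to v_i$. The throughput of the plan is $\sum_i o_ig(e_i/o_i)$, where terms with $o_i=0$ are zero.

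\begin{lemma}\label{le:plan}
Every plan gives a policy that delivers its throughput by time $T$. Every policy gives a plan whose throughput is at least the number of bits it delivers by time $T$.
\end{lemma}
\begin{proof}
Given a plan, transmit in slot $i$ for time $o_i$ at power $e_i/o_i$, and stay off if $o_i=0$. By induction, the transmitter's battery just after $\tau_i$ holds at least $\ETx_i$ plus the value on $u_{i-1}\to u_i$. The receiver's holds at least $\Gamma_i$ plus the value on $v_i\to v_{i-1}$. So the policy is feasible.

Given a policy, let each overflow discard previously stored energy, and count only energy that is spent by time $T$. The amounts taken from each arrival, the amounts carried between slots, and the \emph{on} times form a plan. Jensen's inequality in each slot gives the comparison.
\end{proof}

A \emph{cut} is a node set $X$ that contains $\mathsf s$ but not $\mathsf t$. Let $a(X)$ and $b(X)$ be the total capacities of the energy arcs and of the time arcs leaving $X$. For $p>0$ put
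\[
K_p(X)=a(X)+p\,b(X),\qquad W(p)=\min_XK_p(X).
\]
Thus $W(p)$ is the maximum flow when the capacities of time arcs are multiplied by $p$. Summing the node balances shows that every plan and cut satisfy
\begin{equation}\label{eq:cut}
\sum_{u_i\notin X}e_i\le a(X),\qquad \sum_{u_i\in X}o_i\le b(X).
\end{equation}
Both are equalities exactly when all arcs leaving $X$ are saturated and all arcs entering $X$ are empty.

Let $\mu$ be the measure on $(0,\infty)$ for which $\mu((x,\infty))$ is the right derivative of $g$ at $x$. Then $g(x)=\int\min\{x,p\}\,d\mu(p)$, so the throughput of a plan is
\begin{equation}\label{eq:layers}
\int\sum_i\min\{e_i,po_i\}\,d\mu(p)\le\int W(p)\,d\mu(p).
\end{equation}
By \eqref{eq:cut}, the inequality holds between the integrands at every $p$. We will find one plan that attains it at all $p$.

\begin{lemma}\label{le:nested}
Restrict the network to $\mathsf s,\mathsf t$ and a block of $k$ consecutive slots, and prescribe for some nodes whether they belong to the cut. Then $K_p$ has a smallest minimizer $X_p$, and $X_{p'}\subseteq X_p$ for $p<p'$. Hence the minimum is piecewise linear in $p$, with at most $2k+1$ pieces.
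\end{lemma}
\begin{proof}
Cut capacity is submodular, so minimizers are closed under intersection. Write $X=X_p$ and $X'=X_{p'}$, and obtain $Y$ by adding to $X$ the $v$-nodes of $X'$. Since $a(Y)=a(X)$, optimality of $X$ gives $b(Y)\ge b(X)$. No time arc enters a $u$-node, so $b(X\cup X')\ge b(Y)\ge b(X)$. Therefore
\[
K_{p'}(X\cup X')-K_{p'}(X)\ge K_p(X\cup X')-K_p(X)\ge0.
\]
Submodularity now gives $K_{p'}(X\cap X')\le K_{p'}(X')$, so $X'\subseteq X$.
\end{proof}

In the whole network, with nothing prescribed, define the \emph{level} of a node $y$ as $\theta^*(y)=\sup\{p:y\in X_p\}$, where $\sup\emptyset=0$.

\begin{theorem}\label{th:structure}
For a plan, and a labelling $\theta$ of the nodes by values in $[0,\infty]$ with $\theta(\mathsf s)=\infty$ and $\theta(\mathsf t)=0$, consider these conditions.
\begin{enumerate}
\item[(S1)] Arcs from a higher to a lower label are saturated, and arcs from a lower to a higher label are empty.
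\item[(S2)] $e_i=\theta(u_i)o_i$ if $\theta(u_i)<\infty$, and $o_i=0$ otherwise.
\end{enumerate}
Some plan satisfies them with $\theta=\theta^*$. Any plan that satisfies them for some $\theta$ has the maximum throughput, namely $\int W\,d\mu$, for every admissible $g$. If $g$ is strictly concave, every optimal plan satisfies them with $\theta=\theta^*$.
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $X=\{\theta>p\}$. Condition (S1) gives equality in \eqref{eq:cut}, and then (S2) gives $\sum_i\min\{e_i,po_i\}=K_p(X)\ge W(p)$. So \eqref{eq:layers} is an equality.

\emph{Existence.} For each level $q$ that occurs, choose $p\in(0,\infty)$ as follows.
\begin{itemize}
\item If $0<q<\infty$, take $p=q$. By continuity, both $\{\theta^*>q\}$ and $\{\theta^*\ge q\}$ minimize $K_p$.
\item If $q=0$, take $p$ below all positive levels. Then $\{\theta^*>0\}$ minimizes $K_p$.
\item If $q=\infty$, take $p$ above all finite levels. Then $\{\theta^*=\infty\}$ minimizes $K_p$.
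\end{itemize}
Take a maximum flow for this $p$, divide its values on time arcs by $p$, and call the result $f_q$. A maximum flow saturates the arcs leaving any minimum cut and vanishes on those entering it. So $f_q$ has the value required by (S1) on every arc with exactly one end at level $q$. We may therefore define a plan that, for each $q$, agrees with $f_q$ on all arcs meeting level $q$. It satisfies (S1), and it satisfies (S2) at all levels in $(0,\infty)$.

Finally, $W(p)\le p\sum_i\ell_i$ for small $p$ forces $a(\{\theta^*>0\})=0$, and $W(p)\le\sum_i\ETx_i$ for large $p$ forces $b(\{\theta^*=\infty\})=0$. By \eqref{eq:cut}, \emph{every} plan has $e_i=0$ at level $0$ and $o_i=0$ at level $\infty$. This gives (S2) there. In the plan just built, $e_i=o_i=0$ at both of these levels.

\emph{Necessity.} If $g$ is strictly concave, $\mu$ charges every open interval. The integrands in \eqref{eq:layers} are continuous, so for an optimal plan they agree at every $p$. Hence \eqref{eq:cut} is tight for each $X_p$, which gives (S1). Also $e_i\le po_i$ for $p>\theta^*(u_i)$ and $e_i\ge po_i$ for $p<\theta^*(u_i)$, which gives (S2).
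\end{proof}

Thus $\theta^*(u_i)$ is the power used in slot $i$, and $\theta^*(v_i)$ is the receiver's threshold. The receiver is \emph{on} for the whole slot if the power exceeds the threshold, and \emph{off} if the power is below it.

\section{Optimal Offline Algorithm}
Let $B^*(T)=\int W\,d\mu$ be the maximum throughput for deadline $T$. Lengthening the last slot by $x$ raises $W(p)$ by at most $px$, and a new slot of length zero adds no flow. By dominated convergence, $B^*$ is continuous. So $\Toff$ is the least $T$ with $B^*(T)=B_0$. Since $W(p)=\sum_io_i\min\{\theta^*(u_i),p\}$ for the plan of Theorem~\ref{th:structure},
\begin{equation}\label{eq:eval}
B^*(T)=\sum_q\bigl(W'(q^-)-W'(q^+)\bigr)g(q),
\end{equation}
summed over the breakpoints of $W$. Algorithm $\mathsf{LADDER}$ has four subroutines. We count arithmetic operations, comparisons and evaluations of $g$.

\subsection{MERGE}
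Give slot $n$ the length $\sum_i\Gamma_i$, since no more can be used. The \emph{table} of a block of slots lists the function of Lemma~\ref{le:nested} for each of the at most $16$ placements, inside or outside the cut, of the nodes of its first and last slots.

To merge two adjacent blocks, add their functions and the contribution of the two connecting arcs, and minimize over the placements of the four middle nodes. This involves a bounded number of piecewise linear functions, so it takes time linear in the block size. After collinear pieces are joined, Lemma~\ref{le:nested} bounds the size of the result. We compute and store the tables of all dyadic blocks in $O(n\log n)$ operations.

\subsection{SEARCH}
The first $m$ slots form a union of dyadic blocks of distinct, decreasing sizes. Merging them from the smallest gives $W$, and then \eqref{eq:eval}, in $O(n)$ operations. Binary search finds the least $m$ for which $m$ full slots deliver $B_0$ bits. If there is none, the problem is infeasible.

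Let slot $m$ now have length $x$. Separating the cuts by whether the arc $u_m\to v_m$ leaves them gives $W(p)=\min\{W_0(p),W_1(p)+px\}$. Here $W_0$ and $W_1$ do not depend on $x$ and come from one more merge. Then $\Toff=\tau_m+x$ for the least solution of
\begin{equation}\label{eq:root}
\int\min\{W_0(p),W_1(p)+px\}\,d\mu(p)=B_0 .
\end{equation}
The left side is concave and nondecreasing in $x$, and \eqref{eq:eval} evaluates it in $O(n)$ operations.

\subsection{SPLIT}
Rebuild the tables for deadline $\Toff$. An end node of the whole ladder lies in $X_p$ exactly when every minimizing placement contains it. One sweep over $p$ therefore gives the levels of the end nodes.

Suppose the levels of a block's end nodes are known. They fix the placement of these nodes for all but finitely many $p$, and inside the block $X_p$ is the smallest minimizer for that placement. So a middle node lies in $X_p$ exactly when every minimizing placement in the merge contains it. A linear sweep gives the levels of the middle nodes, and we recurse on the two halves. All of $\theta^*$ is found in $O(n\log n)$ operations.

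\subsection{FILL}
Fix the arcs between different levels by (S1). Choose the other arcs so that flow is conserved at each $v_i$ and $e_i=\hat q\,o_i$ at each $u_i$ of level $q$, where $\hat q=q$ for $0<q<\infty$ and $\hat q=1$ otherwise. By the existence part of the proof of Theorem~\ref{th:structure}, a solution exists and every solution satisfies (S2).

Within each level, multiply the time quantities by $\hat q$. The conditions become an ordinary flow problem with given supplies and demands. Those of $\mathsf s$ and $\mathsf t$ are fixed by the balance of their levels. Adding a super-source and a super-sink gives a maximum flow problem on a subgraph of a ladder with four extra nodes, which has treewidth at most $6$. In networks of bounded treewidth, a maximum flow can be computed in linear time \cite{HKNR}.

\begin{theorem}\label{th:off}
For any $n$ arrival epochs, battery capacities and admissible $g$, $\mathsf{LADDER}$ finds a policy with minimum finish time, or reports that none exists. It uses $O(n\log n)$ operations and one solution of \eqref{eq:root}.
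\end{theorem}
\begin{proof}
The output plan satisfies (S1) and (S2) for deadline $\Toff$. By Theorem~\ref{th:structure} its throughput is $B^*(\Toff)=B_0$, and Lemma~\ref{le:plan} turns it into a policy. The costs were bounded above.
\end{proof}

\section{Online Algorithm}
From now on $C_t=C_r=\infty$, as in the online theorems of \cite{NSV,SNV}. In a \emph{protocol}, each node acts on a common clock, its own past arrivals, and the signals it has received. Signals are instantaneous and cost no energy. A \emph{pulse} is a signal with no content.

A node is \emph{active} when it spends energy, and bits are delivered only while both nodes are active. Each node takes finitely many actions in any bounded interval. A randomized protocol may use a shared random seed. A protocol is $c$-competitive if its finish time satisfies $\Ex\,\Ton\le c\,\Toff$ on every fixed input with $\Toff<\infty$.

\textit{Notation:} Let $D(t)$ be the least $d$ with $d\,g(\ETx(t)/d)\ge B_0$, or $\infty$ if there is none. It is nonincreasing and known to the transmitter. The receiver knows
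\[
I(t)=\sup_{0\le s\le t}\bigl(s-\Gamma(s)\bigr)^+,\qquad G(t)=t-I(t).
\]
These are the idle time and the \emph{on} time of a virtual receiver that is \emph{on} whenever it has energy. Both are continuous and nondecreasing, and $G\le\Gamma$.

The first outage of the virtual receiver begins at $z_0=\min\{t:\Gamma(t)\le t\}$ and ends at the next positive receiver arrival $z_1>z_0$. Either time is $\infty$ if it does not occur. For $c\ge2$ put
\[
w=\frac{z_0}{c-1},\qquad \Lambda(T)=\ln\frac{T-w}{z_1-w}\quad(T>z_1),
\]
and $\Lambda(T)=0$ for $T\le z_1$. For $c=2$ we have $\Lambda(T)\le\ln^+(T/\ell)$ with $\ell=z_1-z_0$. Let $\lambda_c>c$ solve $(\lambda_c-1)/\ln\lambda_c=c$. For instance, $\lambda_2\approx3.51$.

\textit{Online Algorithm:} The deterministic version of $\mathsf{PULSE}$ uses $\lambda=c$ and $\xi=0$. The randomized version uses $\lambda=\lambda_c$ and $\xi$ uniform on $[0,1)$.

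The receiver stays \emph{off}, and sends pulses at $z_0$ and $z_1$. Both nodes then know the thresholds $I_1=z_1-z_0$ and
\begin{equation}\label{eq:thresholds}
I_k=(z_1-w)\lambda^{k-1-\xi}+w-z_0,\qquad k\ge2.
\end{equation}
For $k\ge2$, the receiver sends a pulse at the first time $z_k$ with $I(z_k)=I_k$.

The transmitter maintains $L(t)=\min\{t,z_0\}$ for $t\le z_1$, and
\[
L(t)=\max\{z_k-I_k,\ t-I_{k+1}\},\quad z_k\le t\le z_{k+1},
\]
for $k\ge1$. At the first time $t^*$ with $D(t^*)\le L(t^*)$, it sends one pulse and transmits at power $\ETx(t^*)/D(t^*)$ for time $D(t^*)$. On hearing this pulse, the receiver stops signalling and stays \emph{on} until it has the message.

\textit{Example:} Take the deterministic version with $c=2$. Let the receiver harvest $2$, $1$ and $2$ units at times $0$, $3$ and $6$, and let $D\equiv4$. The receiver pulses at times $2$, $3$ and $5$. Having heard nothing more by time $8$, the transmitter knows that $I(8)\le I_3=4$, and hence that $\Gamma(8)\ge4$. It starts at time $8$ and finishes at time $12$, while $\Toff=7$.

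For the analysis, $z_k$ and $L$ are defined by the same formulas after $t^*$. Write $T=\Toff$.

\begin{lemma}\label{le:finish}
$\mathsf{PULSE}$ is feasible. If $T<z_1$, it finishes by time $2T$ with at most two pulses. Otherwise, let $k\ge1$ satisfy $I_k\le I(T)<I_{k+1}$. Then it uses at most $k+3$ pulses, and
\[
\Ton\le2G(T)+I_{k+1}.
\]
\end{lemma}
\begin{proof}
We have $L=G$ on $[0,z_1]$ and at each $z_j$. On $[z_j,z_{j+1}]$ we have $G(t)\ge G(z_j)$ and $I(t)\le I_{j+1}$. So $L$ is continuous and nondecreasing, and $L\le G\le\Gamma$. In particular $D(t^*)\le\Gamma(t^*)$, which gives feasibility.

The offline \emph{on} time is at most $T$, and at most $\Gamma(s)+T-s$ for each $s\le T$. It is therefore at most $G(T)$. Jensen's inequality gives $D(T)\le G(T)$.

If $T<z_1$, then $L(T)=G(T)$. So $t^*\le T$ and $D(t^*)\le L(t^*)\le T$.

Otherwise put $t'=G(T)+I_{k+1}>T$. We have $z_k\le T<z_{k+1}$, and if $z_{k+1}$ is finite then
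\[
z_{k+1}=G(z_{k+1})+I_{k+1}\ge t'.
\]
Hence $L(t')=\max\{G(z_k),G(T)\}=G(T)\ge D(t')$. It follows that $t^*\le t'$ and $D(t^*)\le L(t^*)\le G(T)$, which is the bound on $\Ton$. Pulses can occur only at $z_0,\dots,z_{k+1}$ and $t^*$.
\end{proof}

\begin{theorem}\label{th:on}
For unlimited batteries, every admissible $g$ and every $c\ge2$, both versions of $\mathsf{PULSE}$ are $c$-competitive. The deterministic version sends at most $\Lambda(\Toff)/\ln c+4$ pulses. The randomized version sends at most $\Lambda(\Toff)/\ln\lambda_c+4$ pulses in expectation.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:finish}, we may assume $T\ge z_1$, so that $G(T)\ge z_0$. Put $y=I(T)+z_0-w$. Then $z_1-w\le y\le T-w$.

By \eqref{eq:thresholds}, $I_{k+1}+z_0-w$ is the least number of the form $(z_1-w)\lambda^{j-\xi}$, $j\in\mathbb Z$, that exceeds $y$. In the deterministic version it is at most $cy$. In the randomized version it is $y\lambda^\zeta$ with $\zeta$ uniform on $(0,1]$, and its mean is $cy$. In both cases,
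\[
\Ex\,I_{k+1}\le cy-z_0+w=cI(T)+(c-2)z_0.
\]
Lemma~\ref{le:finish} gives $\Ex\,\Ton\le cG(T)+cI(T)=cT$.

From $I_k\le I(T)$ and $y\le T-w$ we get $k\le1+\lfloor\Lambda(T)/\ln\lambda+\xi\rfloor$. So $\Ex\,k\le1+\Lambda(T)/\ln\lambda$, and at most $k+3$ pulses are sent.
\end{proof}

\section{Lower Bounds}
In this section the batteries are unlimited, $g$ is strictly concave, and signals may carry arbitrary data. For $x>0$ put $p_x=g^{-1}(B_0/x)$ and $E_x=xp_x$. Both are continuous and strictly decreasing in $x$, and $\ETx(t)=E_x$ means $D(t)=x$.

\begin{lemma}\label{le:wait}
If $\Gamma(t)<D(t)<\infty$, then under any online algorithm with finite competitive ratio, centralized or not, almost surely neither node is active before $t$.
\end{lemma}
\begin{proof}
Choose $x\in(\Gamma(t),D(t))$. After time $t$, raise the totals to $\ETx=E_x$ and $\Gamma=x$, and give nothing more. Then $\Toff<\infty$, so the algorithm finishes almost surely. By strict concavity, this requires both nodes to spend all their energy while jointly active, at the constant power $p_x$. Activity before $t$ cannot meet this requirement for two different values of $x$.
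\end{proof}

\begin{theorem}\label{th:lower}
Let $g$ be strictly concave, $c\ge2$, and $0<z_0<z_1<T$. Every $c$-competitive protocol has an input with first outage $[z_0,z_1)$ and $\Toff\le T$ on which the expected number of signals is at least
\begin{enumerate}
\item[(a)] $\Lambda(T)/\ln c-1$, if the protocol is deterministic;
\item[(b)] $\frac14\bigl(\Lambda(T)/\ln(2c)-1\bigr)$, if it is randomized;
\item[(c)] $\Lambda(T)/\ln\lambda_c-2$, if it is randomized and the transmitter sends no signal before it becomes active.
\end{enumerate}
Moreover, no online algorithm, even a centralized and randomized one, has ratio below $2$.
\end{theorem}
\begin{proof}
\emph{Parts (a) and (b).} Let $\nu=c$ in (a) and $\nu=2c$ in (b). For small $\delta>0$ put
\[
y=E_{z_0+2\delta}/p_{z_0}<z_0,\qquad \delta'=z_0+2\delta-y.
\]
Then $\delta'\to0$ as $\delta\to0$. At time $0$, give energy $E_{z_0+2\delta}$ to the transmitter and time $z_0$ to the receiver. At $z_1$, give the receiver $\delta$ more. Rounds take place at the times
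\[
t_1=z_1,\qquad t_{k+1}=w+\nu(t_k+\delta'-w).
\]
Before each round the totals satisfy $z_0<\Gamma<D\le z_0+2\delta$.

In round $k$, let $x=(\Gamma+D)/2$. Consider three continuations, none with arrivals after $t_k$. The two \emph{one-sided} inputs raise, at $t_k$, only $\Gamma$ to $x$ or only $\ETx$ to $E_x$. The \emph{tie} input does both.

On the tie input, an offline policy can use power $p_x$ on $[0,y]$ and on $[t_k,t_k+x-y]$. So $\Toff\le t_k+\delta'$. Call a signal, or the start of activity, an \emph{event}, and let $\sigma\ge t_k$ be the time of the first event from $t_k$ onwards. By Lemma~\ref{le:wait}, no bits are sent before $\sigma$, so $\Ton\ge\sigma+x$. Since $x>z_0=(c-1)w$,
\[
\Ex(\sigma-w)<c(t_k+\delta'-w).
\]
Thus $\sigma<t_{k+1}$ in case (a). In case (b), Markov's inequality gives $\sigma<t_{k+1}$ with probability at least $1/2$.

Fix a seed with $\sigma<t_{k+1}$, and take a node that initiates the first event. On the one-sided input that raises only this node's total, it has the same observations until the other node produces an event. Hence that input also has an event in $[t_k,\sigma]$. There $\Gamma<D$, so by Lemma~\ref{le:wait} the event is almost surely a signal.

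Consequently one of the one-sided inputs has a signal in $[t_k,t_{k+1})$, with certainty in (a) and with probability at least $1/4$ in (b). Continue from that input. Later rounds do not affect this interval.

Play $R=\lceil\Lambda(T)/\ln\nu\rceil-1$ rounds, and end with the tie input at $t_{R+1}$. As $\delta\to0$,
\[
\Toff\le t_{R+1}+\delta'\longrightarrow w+\nu^R(z_1-w)<T.
\]
This proves (a) and (b).

\emph{Ratio below $2$.} On the tie input at $t_1$, Lemma~\ref{le:wait} gives $\Ton\ge z_1+z_0$ for any algorithm with finite ratio, while $\Toff\le z_1+\delta'$. Let $\delta\to0$ and $z_1\downarrow z_0$.

\emph{Part (c).} Fix $T'\in(z_1,T)$, integers $J,M\ge2$, and $0<\delta\le(T-T')/2$. Put $\Lambda'=\Lambda(T')$, $h=\Lambda'/J$, and
\[
t_j=w+(z_1-w)e^{jh},\qquad 0\le j\le J.
\]
The receiver gets $z_0$ at time $0$ and $\delta d_j(2M)^{-j}/M$ at $t_j$, where the $d_j$ are independent and uniform on $\{1,\dots,M\}$. If $d_j$ is lowered and the earlier digits are kept, then whatever the later digits are, the total stays below the original $\Gamma(t_j)$ forever. In \emph{input $j$}, the transmitter gets $E_{\Gamma(t_j)}$ at time $0$ and nothing else. Then $\Toff\le t_j+2\delta$.

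Consider the signals that the receiver sends while the transmitter is inactive. They depend only on the digits and the seed. Let $S$ be their number before $T'$, and let $\sigma(t)$ be the time of the first of them at or after $t$, truncated at $T'$.

Fix $j<m$, the seed, and $d_0,\dots,d_{j-1}$. Call a value of $d_j$ \emph{quiet} if some choice of later digits gives no signal in $[t_j,t_m)$. Suppose $\sigma(t_j)\ge t_m$ and $d_j$ is not the least quiet value. Then before $t_m$, the transmitter cannot distinguish input $j$ from an input with the same energy and a smaller quiet digit. On that input $\Gamma<D$, so by Lemma~\ref{le:wait} it stays inactive until $t_m$. Only finitely many inputs are involved, so the exceptional seeds form a null set.

The least quiet value has probability at most $1/M$. A union bound over $m$ shows that, except with probability $J/M$, transmission on input $j$ does not start before the last $t_m\le\sigma(t_j)$. It never starts before $t_j$, and it lasts longer than $z_0$. Therefore
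\begin{align*}
e^{-h}\,\Ex(\sigma(t_j)-w)-\frac{JT}{M}&\le\Ex\,\Ton-z_0-w\\
&\le c(t_j+2\delta-w).
\end{align*}
Given $\varepsilon>0$, take $J$ large, and then $M$ large and $\delta$ small. Since $\sigma$ is nondecreasing, we obtain
\[
\Ex\,\frac{\sigma(t)-w}{t-w}\le c+\varepsilon,\qquad z_1\le t\le T'.
\]

Integrate this with respect to $\ln(t-w)$, whose range has length $\Lambda'$. The signals divide the range into at most $S+1$ gaps, and a gap of length $\Delta$ contributes $e^\Delta-1$. By convexity, the integral is at least $\phi(S+1)$, where $\phi(s)=s(e^{\Lambda'/s}-1)$. The function $\phi$ is convex and decreasing, so $\phi(\Ex S+1)\le(c+\varepsilon)\Lambda'$. Equivalently,
\[
\Ex S+1\ge\Lambda'/\ln\lambda_{c+\varepsilon}.
\]
On input $J$ the transmitter is inactive before $T'$, so all $S$ signals are sent, and $\Toff\le T$. Some fixed choice of digits attains at least the mean. Taking $T'$ close to $T$ and $\varepsilon$ small proves (c).
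\end{proof}

\textit{Discussion:} Theorem~\ref{th:on} with $c=2$ shows that the optimal ratio of \cite{NSV,SNV} does not need the controller assumed there. The bound in \cite{NSV} is strict on each input and ours can hold with equality, but the supremum is $2$ for both. If the receiver's arrival times and amounts are multiples of a clock tick, the deterministic receiver pulses only at ticks, and at most $\log_2^+\Toff+4$ pulses are used, with $\Toff$ measured in ticks.

For strictly concave $g$, Theorem~\ref{th:lower} shows that deterministic $\mathsf{PULSE}$ is within five signals of optimal in the worst case. The randomized version is within six of optimal among protocols whose transmitter is silent until it starts. For unrestricted randomized protocols we have determined the order of the number of signals, but not its constant. The online results do not cover finite batteries or signals that cost energy.

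\end{document}
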